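# THE NULL VARIANCE OF THE MULTIVARIATE RUNS TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The large-sample null variance of the Friedman–Rafsky runs statistic depends on the dimension $d$ only through $\operatorname{Var}(D_d)$, where $D_d$ is the degree of a typical vertex in the minimal spanning forest of a Poisson process in $\mathbb R^d$. We show that, as $d\to\infty$, the difference $6-4\zeta(3)-\operatorname{Var}(D_d)$ is asymptotic to an explicit positive multiple of $d^{-1/2}(3/4)^{d/2}$. Hence $\operatorname{Var}(D_d)$ is strictly increasing for all sufficiently large $d$. We also obtain the first correction to the whole law of $D_d$, and an expansion of the variance that is uniform over all norms. The Euclidean norm minimizes this variance, up to an error exponentially smaller than the difference above.

## 1. Introduction and results

Take independent samples of sizes $m$ and $n$ in $\mathbb R^d$ and form the minimal spanning tree of their union. The *multivariate runs test* of Friedman and Rafsky [7] is based on the number $R_{m,n}$ of edges with one end in each sample. Suppose that the samples have the same density and that $m/(m+n)\to p\in(0,1)$. Henze and Penrose [8] proved that $R_{m,n}$, centered and divided by $(m+n)^{1/2}$, has a normal limit with variance

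$$\sigma_d^2=r\big(r+\tfrac12\operatorname{Var}(D_d)(1-2r)\big),\qquad r=2p(1-p). \tag{1}$$

Here $D_d$ is the degree of the origin in the minimal spanning forest of Aldous and Steele [3], built on a homogeneous Poisson process with the origin added.

Penrose [13] showed that $P(D_d=k)$ tends, as $d\to\infty$, to the probability $\alpha_k$ found by Aldous [2] for independent edge weights. It is noted in [8] that the variances converge too. The limit is $6-4\zeta(3)\approx1.192$ (see Tang and Zhang [15]), while the simulations in [8] give $0.453$, $0.648$ and $0.763$ for $d=2,3,4$. These results do not say how fast the limit is approached, or from which side. In this paper we ask which feature of the geometry determines the gap, and which norm makes the gap largest.

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, scaled so that its unit ball $K$ has volume 1. Give the edge $xy$ the *weight* $w(x,y)=\|x-y\|^d$, so that $B_t(x)=\{y: w(x,y)<t\}$ has volume $t$. Let $\mathscr P$ be a Poisson process of rate 1. An edge belongs to the *minimal spanning forest* if, in the graph of all lighter edges, its ends lie in different components, at least one of which is finite. Let $D_K$ be the degree of 0 in the forest on $\mathscr P\cup\{0\}$. For the Euclidean norm this is $D_d$.

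Let $\mu$ be the image of Lebesgue measure on $\mathbb R^{2d}$ under $(x,y)\mapsto(w(0,x),w(0,y),w(x,y))$, and put
$$W(a,b)=\mu([0,a]\times[0,b]^2).$$
With $U_1,U_2,U_3$ independent and uniform on $K$, put
$$\tau=P(U_1+U_2\in K)=W(1,1),\qquad \eta=P(U_1+U_2+U_3\in K).$$
These measure the frequency of triangles and of quadrilaterals. Write $\tau_d$ for the Euclidean value of $\tau$.

Finally, let $\theta(t)$ be the survival probability of a branching process with Poisson($t$) offspring, that is, the largest root of $1-\theta=e^{-t\theta}$. Set $q=1-\theta$ and $\psi(t)=\theta(t)\theta'(t)(1+tq(t))\ge0$, and define

$$\kappa_0=\tfrac{20}3+\tfrac{16}3\zeta(3)-12\zeta(4)=0.0897\ldots,\qquad
\kappa=\kappa_0+\iint_{1<a<b}\psi(a)\theta'(b)\,a^{2/3}b^{4/3}\,da\,db. \tag{2}$$

**THEOREM 1.** *As $d\to\infty$,*
$$\operatorname{Var}(D_d)=6-4\zeta(3)-(\kappa+o(1))\tau_d,\qquad \tau_d\sim\Big(\frac{27}{2\pi d}\Big)^{1/2}\Big(\frac34\Big)^{d/2}. \tag{3}$$
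*In particular, $\operatorname{Var}(D_d)<\operatorname{Var}(D_{d+1})<6-4\zeta(3)$ for all sufficiently large $d$. Moreover, there are constants $\beta_k$, with $\sum k^2|\beta_k|<\infty$ and $\sum k^2\beta_k=-\kappa$, such that*
$$\sum_{k\ge1}k^2\,\big|P(D_d=k)-\alpha_k-\beta_k\tau_d\big|=o(\tau_d). \tag{4}$$

**THEOREM 2.** *There is an absolute constant $C$ such that, for every $d\ge2$ and every norm on $\mathbb R^d$,*
$$\operatorname{Var}(D_K)=6-4\zeta(3)-\kappa_0\tau-\iint_{1<a<b}\psi(a)\theta'(b)\,W(a,b)\,da\,db+\varepsilon_K, \tag{5}$$
*where $|\varepsilon_K|\le d^C\eta\le d^C(16/27)^{d/2}$.*

**THEOREM 3.** *There is an absolute constant $C$ such that, for every $d\ge2$ and every norm on $\mathbb R^d$,*
$$\operatorname{Var}(D_d)-d^C(16/27)^{d/2}\le\operatorname{Var}(D_K)\le6-4\zeta(3)+d^C(16/27)^{d/2},$$
*and $\sum_k k^2|P(D_K=k)-\alpha_k|\le C\tau_d$. For the maximum norm, as $d\to\infty$,*
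$$\operatorname{Var}(D_K)=6-4\zeta(3)-(\kappa+o(1))(3/4)^d.$$

Thus the limit law is the same for all norms. Since $16/27<3/4$, the Euclidean norm has, to leading order, the largest gap in the variance.

**REMARK 1.** For $p\ne1/2$, it follows from (1) and (3) that $\sigma_d^2$ is eventually strictly increasing, and lies below its limit by $(\frac12\kappa+o(1))\,r(1-2p)^2\tau_d$. Brito, Quiroz and Yukich [5] use the mean squared degree of the tree to identify the dimension of a data set. Theorem 1 shows that its limit takes different values in any two sufficiently large dimensions.

**REMARK 2.** If the tree is built with another norm, then under the null hypothesis the permutation variance of $R_{m,n}$, divided by $m+n$, converges in probability to (1) with $D_K$ in place of $D_d$. We verify this after Lemma 2.

**REMARK 3.** Numerical integration gives $\kappa\approx1.19$. Table 1 compares (3) with the simulations of [8]. Our error bounds say nothing useful in such low dimensions, and we do not prove monotonicity for every $d$. Nor do we show, for an arbitrary norm, that $\varepsilon_K$ is small compared with that norm's own $\tau$.

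TABLE 1. *The first-order formula and simulated values of* $\operatorname{Var}(D_d)$

| $d$ | $\tau_d$ | $6-4\zeta(3)-1.19\,\tau_d$ | Simulation [8] |
|---|---|---|---|
| 2 | 0.587 | 0.49 | 0.453 |
| 3 | 0.469 | 0.63 | 0.648 |
| 4 | 0.380 | 0.74 | 0.763 |

**REMARK 4.** The idea that triangles give the first correction to a model with independent weights is due to Mézard and Parisi [12], who used it in a nonrigorous replica calculation for matchings; see also [11]. The closest rigorous result we know of is the expansion $1+\tau+\cdots$ of the critical intensity of continuum percolation, which Dickson and Heydenreich [6] obtained by the lace expansion. The spanning forest involves percolation at all intensities, including supercritical ones. For it, the comparisons with branching processes in [13] and [14] give the limit, and Vecer [16] has derived from that limit the term of order $1/d$ in the length constant. We make the comparison accurate to exponentially small order. To do so we use a ghost field, as in [1], whose strength is chosen just above the error caused by cycles of length four or more.

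## 2. The neighborhood of the origin

We write $O^*(x)$ for a quantity bounded in absolute value by $d^Cx$, with $C$ an absolute constant. We may assume that $d$ is large, since by Lemmas 1 and 2 the remaining dimensions are covered by increasing $C$.

We use the Mecke formula and the mass transport principle, which follows from it; see [9]. We also use the perturbation formula of [9], Chapter 19. If $\lambda,\lambda'$ are finite intensity measures and $F$ is a Poisson functional with $|F|\le1$, then $|E_{\lambda'}F-E_\lambda F|\le2\|\lambda'-\lambda\|$ and

$$\Big|E_{\lambda'}F-E_\lambda F-\int E_\lambda[F(\cdot+\delta_z)-F]\,(\lambda'-\lambda)(dz)\Big|\le2\|\lambda'-\lambda\|^2, \tag{6}$$

where the norm is total variation.

**LEMMA 1.** *We have $\tau^2\le\eta$ and $2^{-d}\le\eta\le(16/27)^{d/2}$. For $j\ge4$,*
$$\|\mathbf 1_K^{*j}\|_\infty\le\min\{\eta,(e/j)^{d/2}\}.$$

PROOF. The probability density $g=\mathbf 1_K*\mathbf 1_K$ is supported on $2K$, and $\tau=\int_Kg$, $\eta=\int g^2$. The Cauchy–Schwarz inequality gives $\tau^2\le\eta$, $1\le2^d\eta$ and $\|g*g\|_\infty\le\eta$. Further convolution with $\mathbf 1_K$ does not increase the supremum.

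The sharp Young inequality [4], with all exponents equal to $j/(j-1)$, states that
$$\|f_1*\cdots*f_j\|_\infty\le\Big(\frac{j^{j-2}}{(j-1)^{j-1}}\Big)^{d/2}\prod_i\|f_i\|_{j/(j-1)}.$$
The fraction equals $16/27$ for $j=4$, and is always at most $e/j$. □

Set $T=20d$ and let $h\in[\eta,1/2]$. *Mark* each point, including any added point, independently with probability $h$. Join every marked point to an extra vertex $*$ by an edge of weight 0. Let $D'$ be the number of edges $0x$, with $x\in\mathscr P\cap B_T(0)$, whose ends are not joined by a path of lighter edges in this enlarged graph. Write $D=D_K$.

**LEMMA 2.** *Almost surely $D'\le D\le3^d$. Also $ED=2$, $P(D\ne D')=O(h)$ and $P(D>d^2)=O(e^{-10d})$.*

PROOF. If $0x$ and $0y$ are edges of the forest, then $\|x-y\|\ge\max(\|x\|,\|y\|)$. By the triangle inequality, $x/\|x\|$ and $y/\|y\|$ are then at distance at least 1, and a packing argument gives $D\le3^d$. Infinite components contain marked points, so $D'\le D$.

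Given an edge $e$ of the forest, consider the components of its two ends in the graph of lighter edges. Take the lexicographic minimum of each one that is finite, and let $\iota(e)$ be the largest of the one or two points so obtained. Once $e$ has been inserted, $\iota(e)$ is never again the minimum of a finite component. Hence $\iota$ is injective. By mass transport, the mean number of edges at 0 in any translation-invariant class is twice the probability that 0 is the image of such an edge.

The map $\iota$ is almost surely onto. Given $x$, let $t<\infty$ be the supremum of those $s$ for which $x$ is the minimum of a finite component of the graph of edges lighter than $s$. Let $S$ be the union of these components. If $S$ were infinite, $x$ would receive infinite mass when each point sends unit mass to the minimum, if there is one, of the union of the finite components containing it. So $S$ is finite. By the choice of $t$, the lightest edge leaving $S$ has weight $t$ and image $x$. Therefore $ED=2$.

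If $e$ has weight at least $T$, then half of $B_T(\iota(e))$ is empty. The mean number of such edges at 0 is thus at most $2e^{-T/2}$. When there are none, $D\le|\mathscr P\cap B_T(0)|$, which is Poisson with mean $T$. This gives the tail bound.

For any other edge counted by $D$ but not by $D'$, both components contain marked points. Taking minima over marked points only, we map such edges injectively to marked points. Hence $E(D-D')\le2h+2e^{-T/2}=O(h)$. □

We can now verify Remark 2, by the device used in [3] and [8]. By formula (2) of [8], which holds for any tree, it suffices that the mean squared degree tend to $ED^2$ in probability. Near almost every sample point, the rescaled sample converges to a homogeneous Poisson process in total variation on bounded sets. Each edge of the forest is certified by a finite component, so the degree $G$ of a sample point can be coupled with $D$ in such a way that $P(G\ge D)\to1$. Since $EG<2=ED$ and degrees are bounded, $EG^2\to ED^2$. Moving one point changes a bounded number of edges, so the Efron–Stein inequality gives convergence in probability.

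For $x$ in a point set $S$, let $\xi(x;S)$ be the smaller of $T$ and the infimum of those $t$ for which $x$ is joined to a marked point of $S$ by edges of weight at most $t$. Let $\vartheta$ denote the law of $\xi(0;\mathscr P\cup\{0\})$ and also its distribution function. Put $\bar\vartheta=1-\vartheta$.

A *star* is a weighted graph whose vertices are a root 0, the vertex $*$ and some *tips*. Each tip is joined to $*$ by an edge whose weight is called its *level*. There may also be *spokes* from the root to tips, and *rim edges* between tips. A spoke is *kept* if its ends are not joined by a path of strictly lighter edges. Let deg be the number of kept spokes. Let esc be the least possible maximal weight of a path from 0 to $*$, capped at $T$.

Let $E_\vartheta$ refer to the star with no rim edges whose spoke weights form a Poisson process of rate 1 on $(0,T)$, and whose levels are independent with law $\vartheta$. Adjoin two more tips with independent levels of law $\vartheta$. Consider the triangle formed by spokes of weights $a,b$ to these tips and a rim edge of weight $c$ between them. For a function $F$ of (deg, esc), put
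$$\nabla_{abc}F=F_{abc}-F_{ab}-F_{ac}-F_{bc}+F_a+F_b+F_c-F_\varnothing,$$
where the subscripts on the right list the sides that are inserted.

**PROPOSITION 1.** *Uniformly over $h\in[\eta,1/2]$ and measurable $F$ with $|F|\le1$,*
$$E\big[F(D',\xi(0;\mathscr P\cup\{0\}))\mid 0\text{ unmarked}\big]
=E_\vartheta F+\frac12\int_{[0,T)^3}E_\vartheta\nabla_{abc}F\,d\mu+O^*(\eta). \tag{7}$$

PROOF. Put $B=B_T(0)$, $\chi=\mathbf 1_B$ and $\mathscr N=\mathscr P\cap B$. Note that $\|\chi^{*j}\|_\infty=T^{j-1}\|\mathbf 1_K^{*j}\|_\infty$. For $x\in B$, let $\xi_x=\xi(x;\{x\}\cup(\mathscr P\setminus B))$, and let $\vartheta_x$ be its law. Let $\Sigma$ be the star with tips $x\in\mathscr N$, levels $\xi_x$, all the spokes $0x$, and the rim edges $xy$ with $w(x,y)<T$.

*Step 1: the levels are nearly independent.* Condition on the positions of $\mathscr N$. To *visit* $z$ is to reveal the points of $\mathscr P\setminus B$ in $B_T(z)$, which are then *found*. From $x\in\mathscr N$ run Prim's algorithm: visit $x$, and then repeatedly visit the found, unvisited point closest to the visited set. Stop when a marked point has been visited, when no point is left to visit, or after $L=d^22^d$ visits.

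In the first two cases the exploration determines $\xi_x$. It also visits every point joined to $x$ within $\{x\}\cup(\mathscr P\setminus B)$ by edges lighter than $\xi_x$. Otherwise we say that it *fails*. The order of visits does not depend on the marks, so failure has probability at most $(1-h)^L\le e^{-d^2}$.

Let $A_x$ be the union of the balls $B_T(z)$ over the visited points $z$. A *collision* occurs if a point found from $x$ lies in $A_y$ for some $y\ne x$.

First run the explorations on independent copies $\mathscr P_x$ of $\mathscr P\setminus B$. Call a found point a child of the point at whose visit it was first found. By the Mecke formula, generation $j$ has intensity at most $\chi^{*j}(\cdot-x)$.

Take $J=200$. A found point of generation greater than $J$ ends a path of $J$ steps that starts at some visited point $z$ and uses only points not found before the visit to $z$. Given the history up to that visit, such points form a Poisson process of intensity at most 1. There are at most $L$ visits, so all these later generations together have intensity at most $\epsilon=L\|\chi^{*J}\|_\infty$. It follows that
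$$P(z\in A_y)\le\sum_{j=1}^{J+1}\chi^{*j}(z-y)+T\epsilon.$$
Also $A_y$ has volume at most $LT$. By independence, the mean number of points found from $x$ that lie in $A_y$ is at most
$$\sum_{i=1}^J\sum_{j=1}^{J+1}\chi^{*(i+j)}(x-y)+\epsilon T(L+JT^J).$$
Integrate over $x,y\in B$. The double sum becomes $\sum\sum\chi^{*(i+j+2)}(0)$, which is $O^*(\eta)$ by Lemma 1. The last term is $O^*(4^d(e/200)^{d/2})=O^*(2^{-d})=O^*(\eta)$. So the event $\mathcal E$ that there is a failure or a collision has probability $O^*(\eta)$.

Now list $\mathscr N$ as $x_1,\dots,x_N$, and let $\mathscr Q_{N+1}$ be a further independent copy. Let $\mathscr Q_i$ agree with $\mathscr P_{x_i}$ on $A_{x_i}$ and with $\mathscr Q_{i+1}$ elsewhere. Given an exploration, the process outside the revealed set is still Poisson, by induction on the number of visits. Hence each $\mathscr Q_i$ is a copy of $\mathscr P\setminus B$, even given the marks of $\mathscr N$, and we may take $\mathscr P\setminus B=\mathscr Q_1$.

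Off $\mathcal E$, this process agrees with $\mathscr P_x$ on $A_x$ for every $x$. Thus $\xi_x$ equals the level $\tilde\xi_x$ computed in $\mathscr P_x$. Given the positions of $\mathscr N$, the $\tilde\xi_x$ are independent with laws $\vartheta_x$.

Still off $\mathcal E$, suppose that distinct $x,y\in\mathscr N$ are joined through one or more points of $\mathscr P\setminus B$, by a path of maximal weight $t<T$. Then $\xi_x\le t$, since otherwise the last point before $y$ would be found from $x$ and would lie in $A_y$. Likewise $\xi_y\le t$. So the path can be replaced by the path $x,*,y$ in $\Sigma$.

Consequently, below any weight $t\le T$, the vertices of $\Sigma$ have the same connections in $\Sigma$ as in the enlarged graph with 0 unmarked. This remains true when 0 is deleted from both graphs. In particular, the left side of (7) equals $EF(\tilde\Sigma)+O^*(\eta)$, where $\tilde\Sigma$ is $\Sigma$ with the levels $\tilde\xi_x$.

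*Step 2: comparison of $\vartheta_x$ with $\vartheta$.* Put $\ell=\chi*\chi$, so that $\ell\le T$, $\int_B\ell=\tau T^2$ and $\int\ell^2=\eta T^3$. The number $Z$ of rim edges satisfies
$$EZ(Z-1)\le\int\ell^2+\Big(\int_B\ell\Big)^2=O^*(\eta). \tag{8}$$
For $x\in B$, carry out Step 1 with $\mathscr N\cup\{x\}$ in place of $\mathscr N$, and let $\pi(x)$ be the resulting probability of $\mathcal E\cup\{Z\ge2\}$. By the Mecke formula, and by splitting according to whether $|\mathscr N|\le d^2$,
$$\int_B\pi=E\big[|\mathscr N|;\,\mathcal E\cup\{Z\ge2\}\big]=O^*(\eta).$$

The variable $\xi(x;\mathscr P\cup\{x\})$ has law $\vartheta$. Off the exceptional event, it equals $\tilde\xi_x$ if $x$ is on no rim edge, and $\tilde\xi_x\wedge(w(x,y)\vee\tilde\xi_y)$ if $xy$ is the rim edge. The number of rim edges at $x$ is Poisson with mean $\ell(x)$. Hence, for every measurable $u$ with $|u|\le1$,

$$\int u\,d(\vartheta-\vartheta_x)=\int_{B\cap B_T(x)}E\big[u(\xi\wedge(w(x,y)\vee\xi'))-u(\xi)\big]\,dy+O(\pi(x)+\ell(x)^2), \tag{9}$$

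where $\xi,\xi'$ are independent with laws $\vartheta_x,\vartheta_y$. In particular $\delta(x)=\|\vartheta_x-\vartheta\|$ is $O(\ell(x)+\pi(x)+\ell(x)^2)$, so
$$\int_B\delta=O^*(\eta^{1/2}),\qquad\int_B\ell\delta=O^*(\eta). \tag{10}$$
By the second estimate, we may give both $\xi$ and $\xi'$ the law $\vartheta$ in (9), with an error whose integral over $x\in B$ is still $O^*(\eta)$.

*Step 3: expansion.* Let $\Sigma^\circ$ be $\tilde\Sigma$ without its rim edges. Summing over the rim edges $e$, we have
$$F(\tilde\Sigma)=F(\Sigma^\circ)+\sum_e[F(\Sigma^\circ+e)-F(\Sigma^\circ)]+O(Z(Z-1)).$$
The tips and their levels form a Poisson process of intensity $dx\,\vartheta_x(d\xi)$. By the Mecke formula and (10), the sum has mean
$$\frac12\int_{[0,T)^3}E_\vartheta[F_{abc}-F_{ab}]\,d\mu+O^*(\eta).$$
By (6) and (10),
$$EF(\Sigma^\circ)=E_\vartheta F-\int_B\int u_x\,d(\vartheta-\vartheta_x)\,dx+O^*(\eta),$$
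where $u_x(\xi)$ is the $E_\vartheta$-mean of $F$ after a tip of level $\xi$ with a spoke of weight $w(0,x)$ has been added.

Replacing the level $\xi$ by $\xi\wedge(c\vee\xi')$ has the same effect as attaching a second tip, of level $\xi'$, by a rim edge of weight $c$. So by (9), the double integral is $\int_{[0,T)^3} E_\vartheta[F_{ac}-F_a]\,d\mu+O^*(\eta)$. Symmetrize this in $a$ and $b$, and use $F_c=F_\varnothing$ and (8), to obtain (7). □

Next we determine $\vartheta$. We use the elementary facts
$$\theta'(1-tq)=\theta q,\qquad tq\le1,\qquad q(t)+\theta'(t)=O(e^{-t}). \tag{11}$$
Also, $\theta'$ vanishes on $(0,1)$ and decreases from 2 to 0 on $(1,\infty)$, because there $t=\sum_{j\ge0}\theta^j/(j+1)$. Put $\dot\theta(t)=-t^2q(t)\theta'(t)$.

**PROPOSITION 2.** *Let $h=d^{C_0}\eta$, with $C_0$ a sufficiently large absolute constant. Then*
$$\sup_{t<T}|\vartheta(t)-\theta(t)|=O^*(\eta^{1/2}),\qquad\int_0^T|\vartheta-\theta-\tau\dot\theta|\,dt=O^*(\eta).$$

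PROOF. Fix $t<T$, write $\vartheta=\vartheta(t)$, and take $F=\mathbf 1\{\mathrm{esc}>t\}$. Then $E_\vartheta F=e^{-t\vartheta}$. The difference $\nabla_{abc}F$ vanishes unless $a,b,c\le t$, and in that case it has mean $e^{-t\vartheta}(2\bar\vartheta-2\bar\vartheta^2)$. Since $\mu([0,t]^3)=\tau t^2$, Proposition 1 gives

$$\bar\vartheta=(1-h)e^{-t\vartheta}(1+\tau t^2\vartheta\bar\vartheta)+O^*(\eta)=(1-h)e^{-s\vartheta}+O^*(\eta), \tag{12}$$

where $s=t-\tau t^2\bar\vartheta$. The error bound does not depend on $h$, so we can choose $C_0$ to make it at most $h/3$. Put $\gamma(x)=x-1+e^{-sx}$. Then $|\gamma(\vartheta)|\le2h$, and $\gamma(\vartheta)>0$ whenever $s\vartheta\le1$.

If $s\le1$, then $\theta(s)=0$ and $\gamma(x)\ge\max\{(1-s)x,x^2/3\}$ on $[0,1]$.

If $s>1$, then $\vartheta\ge\theta(s)/2$. Indeed, either $s\vartheta\le1$, and then $\gamma(\vartheta)>0$ forces $\vartheta>\theta(s)$, or else $\vartheta\ge1-e^{-1}-2h\ge1/2$. The function $\gamma(x)/x=1-\int_0^se^{-vx}dv$ vanishes at $\theta(s)$, and has derivative at least $1/4$ on $(0,1]$. Thus $\vartheta|\vartheta-\theta(s)|\le8h$. Moreover $\vartheta\ge|\vartheta-\theta(s)|$, and $\vartheta\ge(s-1)/(2s)$ by (11).

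Since $0\le t-s\le\tau T^2\le T^2h^{1/2}$, in both cases we get
$$\vartheta(t)-\theta(s)=O^*\Big(\frac h{|t-1|+h^{1/2}}\Big).$$
This is $O^*(\eta^{1/2})$ uniformly, and its absolute value has integral $O^*(\eta)$ over $(0,T)$. As $\theta$ is Lipschitz, the first assertion follows. Hence $s-t=-\tau t^2q(t)+O^*(\eta)$.

Finally, $|\theta(s)-\theta(t)-(s-t)\theta'(t)|$ is at most $\tau T^2$ times the variation of $\theta'$ on $[t-\tau T^2,t]$. Its integral is therefore at most $4\tau^2T^4=O^*(\eta)$. □

From now on, $h$ is as in Proposition 2.

## 3. Proof of Theorem 2

The measure $\mu$ is symmetric in its three coordinates and gives no mass to ties. Since $\mu([0,b]^3)=\tau b^2$, the weight of a specified side, on the set where that side is the heaviest, is distributed as $\frac23\tau b\,db$.

Restrict $\mu$ to the set where the first coordinate is less than $a$ and the second is the largest. Let $V_a$ be the resulting distribution of the second coordinate on $(a,\infty)$. Then $W(a,b)=\tau a^2+2V_a((a,b])$, and so

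$$Q(a):=\int_a^\infty q(b)\,V_a(db)=\frac12\int_a^\infty\theta'(b)W(a,b)\,db-\frac12\tau a^2q(a). \tag{13}$$

Integrating by parts and substituting $b=-\log q/(1-q)$ gives, for integers $j\ge0$ and $k\ge1$,

$$\int_0^\infty b^jq(b)^k\,db=k\,j!\sum_{i\ge0}\binom{i+j}j\frac1{(i+k)^{j+2}}. \tag{14}$$

Below, $\theta_a$ and $q_a$ stand for $\theta(a)$ and $q(a)$, and functions without an argument are evaluated at $b$. Differentiating and using (11) shows that

$$\int_0^b(1-\theta_a^2)\,da=2\theta+bq^2. \tag{15}$$

PROOF OF THEOREM 2. By Lemma 2, $\operatorname{Var}(D)=2E\binom D2-2$. Apply Lemma 2 and Proposition 1 to $\binom{\deg}2\mathbf 1\{\deg\le d^2\}$, scaled by $d^{-4}$. The truncation costs $O(9^de^{-10d})=O(\eta)$ for $D$. It also costs $O^*(\eta)$ for the stars, where deg is at most 2 plus a Poisson($T$) variable. Hence $E\binom D2$ is given by the right side of (7) with $F=\binom{\deg}2$.

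Consider spokes of weights $a<b$, leading to tips 1 and 2. Suppose that the escape level of the root through the rest of the star, and the levels of tips 1 and 2, are independent with distribution functions $\vartheta_0,\vartheta_1,\vartheta_2$. Splitting on whether tip 2 has level above $b$, we find that both spokes are kept with probability

$$\bar\vartheta_2(b)\,[1-\vartheta_0(a)\vartheta_1(a)]+\vartheta_2(b)\,\bar\vartheta_0(b)\,\bar\vartheta_1(b) \tag{16}$$

for almost all $a,b$. When all three functions equal $\theta$, this is
$$\Pi=\Pi(a,b)=q(1-\theta_a^2)+\theta q^2.$$

Write $\binom{\deg}2$ as a sum over pairs of spokes and apply the Mecke formula. We classify the pairs according to which of their spokes belong to the added triangle. All contributions are computed up to $O^*(\eta)$. Every integrand will carry a factor $q(b)$ or $\theta'(b)$, so by (11) the integrals may be extended from $T$ to $\infty$.

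*(a) Neither spoke.* We include here the term $E_\vartheta F$. The triangle affects only the escape level of the root, and (16) is affine in $\vartheta_0$. The total is therefore the integral of (16) over $a<b<T$, with $\vartheta_1=\vartheta_2=\vartheta$ and
$$\bar\vartheta_0(t)=e^{-t\vartheta(t)}\big(1+\tau t^2\vartheta(t)\bar\vartheta(t)\big).$$
By (12), $\vartheta_0=\vartheta+O^*(\eta)$. Expand about $\theta$ using Proposition 2. By (14) and (15), the leading term is
$$\iint_{a<b}\Pi\,da\,db=\int_0^\infty(2\theta q+bq^2)\,db=4-2\zeta(3).$$
We have $\partial\Pi/\partial\theta_a=-2q\theta_a$ and, by (15), $\int_0^b(\partial\Pi/\partial\theta)\,da=-2\theta(1+bq)$. So the first-order term is

$$\tau\int_0^\infty\Big\{2q\int_0^ba^2\theta_aq_a\theta'_a\,da+2b^2\theta q\theta'(1+bq)\Big\}db. \tag{17}$$

The other three classes involve measures of total mass $O^*(\tau)$, and $\tau\eta^{1/2}\le\eta$. In them we may therefore replace $\vartheta(t)$ and $1-e^{-t\vartheta(t)}$ by $\theta(t)$.

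Put $H=\theta^2q^2$ and $I=q\,\theta_a^2q_a$. By (16), attaching a third tip to the root or to tip 1, by an edge of weight $u<b$, changes $\Pi$ to $\Pi-H-\mathbf 1\{u<a\}I$. Attaching it to tip 2 changes $\Pi$ to
$$\Pi^*=q^2(1-\theta_a^2)+(1-q^2)q^2.$$
Edges heavier than $b$ have no effect.

*(b) The lighter spoke only.* Either spoke of the triangle may be the counted one, which cancels the factor $\frac12$ in (7). What remains is a second difference in the other spoke, of weight $u$, and the rim edge, of weight $v$. It vanishes unless $u,v<b$.

If $u,v<a$, inserting both edges discards the spoke $a$, and the difference is $2H+2I-\Pi$. Otherwise, inserting both has the same effect as inserting the lighter one, and the difference is $H$. Thus it equals
$$H+\mathbf 1\{u,v<a\}(H+2I-\Pi)=\theta^2q^2-\mathbf 1\{u,v<a\}\big(\theta q^3+q\,q_a^2(1+2\theta_a)\big).$$
The contribution is

$$\tau\int_0^\infty\Big\{b^2\theta^2q^2-\frac13b^2\theta q^3-\frac23q\int_0^ba\,q_a^2(1+2\theta_a)\,da\Big\}db. \tag{18}$$

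*(c) The heavier spoke only.* The factor $\frac12$ cancels as before, and again only $u,v<b$ matter. Inserting both edges discards the spoke $b$, so the second difference is $H+\mathbf 1\{u<a\}I-\Pi^*$. By (15), the contribution is

$$-\frac23\tau\int_0^\infty bq^2(2\theta+bq^2+2b\theta q)\,db+\int_0^\infty\theta_a^2q_a\,Q(a)\,da. \tag{19}$$

*(d) Both spokes.* The two orders of the spokes cancel the factor $\frac12$. The difference in the rim edge is $-\Pi\,\mathbf 1\{c<b\}$. Since $\Pi(a,b)=q^2(1+2\theta)+q\int_a^b2\theta(t)\theta'(t)\,dt$, Fubini's theorem gives the contribution

$$-\frac23\tau\int_0^\infty bq^2(1+2\theta)\,db-\int_0^\infty2\theta_a\theta_a'\,Q(a)\,da. \tag{20}$$

It remains to add (17)–(20). By (11), $2\theta\theta'-\theta^2q=\psi$. So by (13), the terms containing $Q$ sum to
$$-\frac12\iint_{1<a<b}\psi(a)\theta'(b)W(a,b)\,da\,db+\tau\int_0^\infty\Big(b^2\theta q\theta'-\frac12b^2\theta^2q^2\Big)db.$$
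Since $(q^2(1+2\theta))'=-6\theta q\theta'$, the two terms containing inner integrals in (17) and (18) sum to $-\frac13b^2q^3(1+2\theta)$. The remaining terms with a factor $\tau\theta'$ are integrated by parts:
$$\int_0^\infty(3b^2\theta q+2b^3\theta q^2)\,\theta'\,db=\int_0^\infty\Big\{bq^2(1+2\theta)+b^2\Big(2q^3-\frac32q^4\Big)\Big\}db.$$
After putting $\theta=1-q$, the total coefficient of $\tau$ is

$$\int_0^\infty\Big\{\frac b3(2q^3-q^2)+\frac{b^2}6(3q^2-10q^3+4q^4)\Big\}db. \tag{21}$$

Writing $\zeta_j=\zeta(j)$, we get from (14)
$$\int bq^2=\int b^2q^2=2(\zeta_2-\zeta_3),\qquad\int bq^3=3(\zeta_2-2\zeta_3+1),$$
$$\int b^2q^3=3(\zeta_2-3\zeta_3+2\zeta_4),\qquad\int b^2q^4=4(\zeta_2-5\zeta_3+6\zeta_4-2).$$
Hence (21) equals $6\zeta_4-\frac83\zeta_3-\frac{10}3=-\kappa_0/2$. Doubling the resulting value of $E\binom D2$ and subtracting 2 gives (5). The bound on $\eta$ is in Lemma 1. □

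## 4. Proofs of Theorems 1 and 3

**PROPOSITION 3.** *There are constants $\gamma_k=O(2^{-k})$ and functions $\nu_k(a,b,c)=O(2^{-k/2}e^{-\max(a,b,c)/2})$, depending on neither $d$ nor the norm, such that*
$$\sum_{k\ge1}k^2\,\Big|P(D_K=k)-\alpha_k-\gamma_k\tau-\int\nu_k\,d\mu\Big|=O^*(\eta).$$

PROOF. By Lemma 2, $P(D=k)$ is given by the right side of (7) with $F=\mathbf 1\{\deg=k\}$.

Consider the first term. In a star with no rim edges, every spoke lighter than the level of its tip is kept. At most one other spoke is kept, and this happens exactly when the root has no escape below its weight. The number of spokes of the first kind whose tip has level above $t$ is Poisson with mean $\Lambda(t)=t\bar\vartheta(t)+\int_t^T\bar\vartheta$. So the Mecke formula gives
$$E_\vartheta z^{\deg}=e^{(z-1)\Lambda(0)}+(z-1)\int_0^T\vartheta(t)\,e^{-t\vartheta(t)+(z-1)\Lambda(t)}\,dt.$$
By Proposition 2, $\Lambda$ is bounded by an absolute constant. Taylor expansion and (11) then give, uniformly for complex $|z|\le2$,
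$$E_\vartheta z^{\deg}=G_0(z)+\tau G_1(z)+O^*(\eta).$$
Here $G_0$ is the same expression with $\vartheta=\theta$ and $T=\infty$, and $G_1$ is its derivative in the direction $\dot\theta$. Both are entire. Call their coefficients $\alpha_k'$ and $\gamma_k$. By Cauchy's estimates these are $O(2^{-k})$, and the first term of (7) is $\alpha'_k+\gamma_k\tau+O^*(\eta)$.

In the second term, deg depends on the levels only through their order relative to the spoke weights. By quantile coupling and Proposition 2, we may replace the law of the levels by the one with distribution function $\theta$, at a total cost of $O^*(\tau\eta^{1/2})=O^*(\eta)$. We may also let the Poisson spoke weights range over $(0,\infty)$, because such a spoke of weight $t$ is kept with probability at most $2q(t)$. Define $\nu_k(a,b,c)$ to be half the mean of $\nabla_{abc}\mathbf 1\{\deg=k\}$ in this infinite star.

Put $t=\max(a,b,c)$. If the root and both added tips are joined to $*$ by edges lighter than $t$ before any side is inserted, then the heaviest side has no effect and the difference vanishes. The opposite event has probability at most $3q(t)$. In all eight configurations, deg is at most 3 plus a Poisson($\zeta(2)$) variable. The bound on $\nu_k$ follows by the Cauchy–Schwarz inequality, and it lets us drop the restriction to $[0,T)^3$.

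We have now proved the expansion for each $k$, with $\alpha'_k$ in place of $\alpha_k$ and an error $O^*(\eta)$ uniform in $k$. Summing over $k\le d^2$ costs only a power of $d$. The terms with $k>d^2$ contribute $O(\eta)$, by Lemma 2 and the bounds just obtained. Finally, letting $d\to\infty$ for the Euclidean norm shows that $\alpha_k'=\alpha_k$. □

PROOF OF THEOREM 1. Take the Euclidean norm and $d\ge3$. In polar coordinates, Lebesgue measure on pairs $(x,y)$ induces on the side lengths $r_1,r_2,r_3$ of the triangle $0xy$ a multiple of
$$\mathrm{Area}^{d-3}\,r_1r_2r_3\,dr_1\,dr_2\,dr_3.$$
Write $\mathrm{Area}=\frac{\sqrt3}4(r_1r_2r_3)^{2/3}\rho$, with $\rho=0$ if there is no such triangle. Then $\rho^3$ is the product of the sines of the angles divided by $3\sqrt3/8$. So $\rho\le1$, with a smooth maximum at the equilateral triangles. In terms of the weights,
$$\mu(da,db,dc)=c_d\,(abc)^{-1/3}\rho^{d-3}\,da\,db\,dc$$
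for a constant $c_d$.

For fixed $a,b,c$, the ratios of the sides are $1+O(1/d)$. Hence $\rho=1-O(d^{-2})$ and $\rho^{d-3}\to1$. Integrating over $[0,1]^3$ gives $\tau_d\sim\frac{27}8c_d$. Thus the density of $\mu/\tau_d$ converges to $\frac8{27}(abc)^{-1/3}$, and is bounded by a constant multiple of this limit.

In particular $W(a,b)/\tau_d\to a^{2/3}b^{4/3}$, and $W(a,b)\le\tau_db^2$ for $a<b$. By dominated convergence, the two terms subtracted in (5) add up to $(\kappa+o(1))\tau_d$.

By the first paragraph of Section 3, $\frac23\tau_d$ is the volume of $K\cap(K+x)$ for $x\in\partial K$. Therefore
$$\tau_d=\frac{3\int_{1/2}^1(1-v^2)^{(d-1)/2}\,dv}{\int_{-1}^1(1-v^2)^{(d-1)/2}\,dv}\sim\frac{(6/d)(3/4)^{(d+1)/2}}{(2\pi/d)^{1/2}},$$
which is the second part of (3). Since $16/27<3/4$, every term $O^*(\eta)$ is $o(\tau_d)$, and the first part of (3) follows. Eventual monotonicity holds because $\kappa\ge\kappa_0>0$ and $\tau_{d+1}/\tau_d\to\sqrt3/2<1$.

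Proposition 3 and dominated convergence give (4), with
$$\beta_k=\gamma_k+\frac8{27}\iiint\nu_k(a,b,c)\,(abc)^{-1/3}\,da\,db\,dc=O(2^{-k/2}).$$
Comparing (4) with (3), and using $ED_d=2$, yields $\sum k^2\beta_k=-\kappa$. □

PROOF OF THEOREM 3. The Riesz rearrangement inequality ([10], Theorem 3.7) says that $\iint\mathbf 1_{S_1}(x)\mathbf 1_{S_2}(y)\mathbf 1_{S_3}(x-y)\,dx\,dy$ does not decrease when each $S_i$ is replaced by the centered Euclidean ball of the same volume. So for all $a,b$, the Euclidean norm maximizes $W(a,b)$. In particular $\tau\le\tau_d$. Since $\kappa_0$, $\psi$ and $\theta'$ are nonnegative, both bounds on $\operatorname{Var}(D_K)$ follow from (5).

Next, $\int e^{-\max(a,b,c)/2}d\mu=8\tau$. Proposition 3 therefore bounds $\sum k^2|P(D_K=k)-\alpha_k|$ by $O(\tau)+O^*(\eta)$, which is $O(\tau_d)$.

For the maximum norm, $K=[-\frac12,\frac12]^d$ and the integrals factorize over the coordinates. This gives $\tau=(3/4)^d$, $\eta=(2/3)^d$ and, for $a<b$,
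$$W(a,b)=b^2(v-v^2/4)^d,\qquad v=(a/b)^{1/d}.$$
Hence $W(a,b)/\tau\to a^{2/3}b^{4/3}$ and $d^C\eta=o(\tau)$. The last assertion follows from (5) by dominated convergence. □
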